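# A Short Proof that Rational Stochastic Tree Languages Are Identifiable in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis and Habrard gave an algorithm which, from trees drawn independently according to a rational stochastic tree language, almost surely identifies a canonical basis of the target and estimates its parameters at rate $O(k^\gamma)$, where $k$ is the sample size and $-1/2<\gamma<0$. We give a short, self-contained proof of this theorem, for the same algorithm and the same rates. A single norm inequality shows both that false linear relations are rejected and that the coefficients of true ones converge. We also show that the name *canonical* for the limit basis requires a condition on the order used on trees, and that a one-line change in the algorithm removes this condition.

## 1 Introduction

A basic task of probabilistic grammatical inference is to recover a distribution on trees from independent observations. The *rational* distributions are those computed by linear representations in the sense of Berstel and Reutenauer [1]. They include the distributions computed by probabilistic tree automata. Denis and Habrard [2, Theorem 2] proved that this class is identifiable in the limit with probability one. Their algorithm grows a basis one tree at a time, and tests linear dependence by solving systems of inequalities built from the sample.

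Their analysis follows the one given for strings by Denis, Esposito and Habrard [3], and uses three separate arguments. False relations are excluded by contradiction, by rescaling approximate solutions and extracting a convergent subsequence. True relations are detected with a Vapnik–Chervonenkis bound. The coefficients are controlled by perturbing an invertible submatrix, which gives a bound that still involves the norm of the unknown solution. Later work studies normalised representations [4] and a different estimator based on principal component analysis [5]. We know of no other proof of the theorem.

We replace these three arguments by one. The system solved by the algorithm says that a certain vector has small supremum norm. On the span of an independent family this norm is bounded below, and the bound survives a small perturbation. Applied to a residual, the bound excludes false relations. Applied to the difference of two solutions, it gives the rate (Lemma 4). No subsequence, matrix inverse or bound on the size of the solutions is needed. The only statistical estimate is proved directly in a few lines (Lemma 1).

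The ingredients are classical. We work with the rows of the Hankel matrix of Bozapalidis and Louscou-Bozapalidou [6] (see also [7]) in place of the dual space of [2]. Stability of a lower bound under perturbation is a textbook fact, whose singular value form is standard in spectral learning [8]. Lemma 1 is a known estimate. We prove it by summing exponential moments over all trees, as Kontorovich and Painsky [9] do with polynomial moments. The algorithm, the canonical basis and the final rounding step come from [2], and the reduction to finitely many tests already appears in [3]. No result of these papers is assumed.

One point of the statement needs care. In the version of [2] that we cite, the order on trees is only required to respect height. For some such orders the algorithm converges to a basis other than the canonical one (Example 1). We determine its limit for *every* order, so our theorem contains that of [2] in every case where the latter is true. The same proof shows that, with a larger frontier, the limit is always canonical.

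Section 2 fixes notation and proves the statistical estimate. Section 3 constructs the canonical representation. Section 4 proves the theorem, and Section 5 discusses some consequences of the proof.

## 2 Preliminaries

### 2.1 Trees and Tree Series

Let $\mathcal F$ be a finite ranked alphabet, $\mathcal F_p$ its set of symbols of arity $p$, and $T$ the set of trees over $\mathcal F$. A *context* $c$ is a tree with exactly one leaf replaced by a hole $\square$. Filling the hole with a tree or context $t$ gives $c[t]$. A set of trees is *prefixial* if it contains all subtrees of its elements.

We fix a total order on $T$ such that $s<t$ whenever $s$ has smaller height than $t$. Every tree then has finitely many predecessors. The order is *monotone* if $s\le t$ implies $c[s]\le c[t]$ for all contexts $c$. The usual order, which compares heights, then root symbols, then children lexicographically, is monotone.

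A *linear representation* $(U,\nu,\tau)$ consists of a finite-dimensional real vector space $U$, a $p$-linear map $\nu(f):U^p\to U$ for each $f\in\mathcal F_p$, and a linear form $\tau$ on $U$. Setting $\nu(f(s_1,\dots,s_p))=\nu(f)(\nu(s_1),\dots,\nu(s_p))$, it computes the series $t\mapsto\tau(\nu(t))$. Such a series is called *rational*. The *parameters* of the representation in a basis of $U$ are the coefficients of the maps $\nu(f)$ and $\tau$ in that basis.

### 2.2 Stochastic Tree Languages and Samples

Throughout, $P$ is a *rational stochastic tree language*, that is, a rational series which is a probability distribution on $T$. Let $X_1,X_2,\dots$ be independent trees with law $P$. Let $P_k$ be the empirical distribution of $S_k=(X_1,\dots,X_k)$, and put

$$\delta_k=\sup_{t\in T}|P_k(t)-P(t)|.$$

**Lemma 1.** *With probability one, $\delta_k\le 2\ln k/\sqrt k$ for all large $k$. In particular, $\delta_k=o(k^\gamma)$ for every $\gamma>-1/2$.*

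*Proof.* The variable $Z_t=\sqrt k\,(P_k(t)-P(t))$ is a sum of $k$ independent centred variables, each with values in $[-1,1]$ and variance at most $P(t)/k$. Since $e^y\le1+y+y^2$ on $[-1,1]$,

$$\mathbb E\,e^{\pm Z_t}\le(1+P(t)/k)^k\le e^{P(t)}\le1+2P(t).$$

Therefore

$$\mathbb E\big[\cosh(\sqrt k\,\delta_k)-1\big]\le\sum_{t\in T}\mathbb E[\cosh Z_t-1]\le2,$$

and so $\mathbb E\,e^{\sqrt k\,\delta_k}\le6$. By Markov's inequality, $\Pr(\delta_k>2\ln k/\sqrt k)\le6/k^2$. The Borel–Cantelli lemma concludes. ∎

## 3 The Canonical Linear Representation

### 3.1 Defining the Representation

The *row* of a tree $t$ is the function on contexts given by

$$\bar t(c)=P(c[t]).$$

A set $B$ of trees is *free* if the family $(\bar s)_{s\in B}$ is linearly independent. We write $\langle B\rangle$ for the span of this family, and put $V=\langle T\rangle$.

**Lemma 2.** *The space $V$ has finite dimension, and $P$ is computed by a linear representation $(V,\mu,\lambda)$ such that, for all symbols and trees,*

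$$\mu(f)(\bar s_1,\dots,\bar s_p)=\overline{f(s_1,\dots,s_p)},\qquad\lambda(\bar t)=P(t).\tag{1}$$

*Proof.* Let $(U,\nu,\tau)$ compute $P$. Evaluating a context $c$ with a vector in its hole, and applying $\tau$, gives a linear form $\tau_c$ on $U$ with $P(c[t])=\tau_c(\nu(t))$. All rows lie in the image of the linear map $u\mapsto(\tau_c(u))_c$, so $\dim V\le\dim U$.

For any context $d$, the row of $d[s]$ is $c\mapsto\bar s(c[d])$, which depends linearly on $\bar s$. Hence a linear relation between rows can be substituted into any one argument of $\overline{f(s_1,\dots,s_p)}$. Choose trees whose rows form a basis of $V$, define $\mu(f)$ on them by (1), and extend multilinearly. Expanding the arguments one at a time gives the first identity for all trees. For the second, put $\lambda(v)=v(\square)$. By induction $\mu(t)=\bar t$, so the representation computes $P$. ∎

This is the *canonical representation* of [2], in different notation. There, $\bar t$ denotes evaluation at $t$ on the span of the series $s\mapsto P(c[s])$. A combination of such evaluations vanishes exactly when the same combination of rows vanishes, so the two constructions agree.

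Call $t$ *canonical* if $\bar t\notin\langle\{s:s<t\}\rangle$. The canonical trees form a free set, so we can list them as $t_1<\dots<t_n$. By induction along the order,

$$\bar s\in\langle\{t_i:t_i\le s\}\rangle\quad\text{for every }s\in T.\tag{2}$$

Thus $\bar t_1,\dots,\bar t_n$ is a basis of $V$, called the *canonical basis*. A tree has a nonzero row exactly when it is a subtree of a tree of positive probability. Hence $t_1$ is the least constant occurring in a tree of positive probability.

### 3.2 Building the Representation

For a finite set $B$ of trees, define the finite sets

$$N(B)=\{f(s_1,\dots,s_p):p\ge0,\ f\in\mathcal F_p,\ s_1,\dots,s_p\in B\},$$

$$N^+(B)=\{t:t\le t'\text{ for some }t'\in N(B)\}.$$

The *frontier rule* $\mathrm{Fr}$ is either $N$, as in [2], or $N^+$. The following procedure is what the learner would do if it knew $P$.

**Algorithm 1** (exact tests).

```
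B ← {t₁};  FS ← Fr(B) \ {t₁}
while FS ≠ ∅:
    remove the least tree t from FS
    if the row of t is not in ⟨B⟩:
        B ← B ∪ {t};  FS ← FS ∪ (Fr(B) \ F₀)
return B
```

**Lemma 3.** *Algorithm 1 halts and returns a set $B_*$ whose rows form a basis of $V$. Moreover, $B_*=\{t_1,\dots,t_n\}$ in each of the following cases:*

- *(a) the order is monotone;*
- *(b) the set $\{t_1,\dots,t_n\}$ is prefixial;*
- *(c) $\mathrm{Fr}=N^+$.*

*Proof.* The set $B$ stays free, so it grows fewer than $n$ times. Each time, finitely many trees enter $FS$, so the algorithm halts. At that point $\langle B_*\rangle$ contains the rows of all trees of $N(B_*)$. By (1) and induction on trees, it contains every row.

Let $B_j=\{t_1,\dots,t_j\}$ with $1\le j<n$. We claim that $t_{j+1}\in\mathrm{Fr}(B_j)$. Write $t_{j+1}=f(u_1,\dots,u_p)$. Each $u_i$ is smaller than $t_{j+1}$, which settles case (b). By (1) and (2), the row of $t_{j+1}$ is a combination of rows of trees

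$$t'=f(s_1,\dots,s_p)\quad\text{with }s_i\in B_j\text{ and }s_i\le u_i.$$

As $t_{j+1}$ is canonical, one of these trees satisfies $t'\ge t_{j+1}$. This settles case (c). In case (a) we also have $t'\le t_{j+1}$, so $t_{j+1}=t'\in N(B_j)$.

Now suppose that $B=B_j$ at some step. By the claim, $t_{j+1}$ has entered $FS$. It is still there, since it would have been added to $B$ had it been tested. The trees tested before it are smaller, so by (2) they are not added. Hence the next value of $B$ is $B_{j+1}$, and by induction $B_*=B_n$. ∎

**Example 1.** Let $\mathcal F=\{a,b,g(\cdot)\}$, with an order beginning $a<b<g(b)<g(a)$. Let $P(g(a))=1/3$ and $P(g(b))=2/3$. This distribution is computed on $\mathbb R^2$ by

$$\nu(a)=e_1,\quad\nu(b)=2e_1,\quad\nu(g)(e_1)=e_2,\quad\nu(g)(e_2)=0,\quad\tau(e_1)=0,\quad\tau(e_2)=1/3.$$

We have $\bar b=2\bar a$ and $\overline{g(b)}=2\,\overline{g(a)}$. The canonical trees are $a$ and $g(b)$. With $\mathrm{Fr}=N$, however, $g(b)$ is never tested and $B_*=\{a,g(a)\}$. So the second assertion of Lemma 3 does need a hypothesis.

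## 4 Inference in the Limit

Fix $\gamma\in(-1/2,0)$. The *empirical row* of $t$ is $\hat t(c)=P_k(c[t])$, where the dependence on $k$ is left implicit. We view $\mathbb R^B$ as the space of formal combinations of the trees in $B$. For a finite formal combination $y=\sum_s y_s\,s$, put

$$\bar y=\sum_s y_s\bar s,\qquad\hat y=\sum_s y_s\hat s,\qquad|y|=\sum_s|y_s|.$$

With $\|\cdot\|$ the supremum norm over contexts, the definition of $\delta_k$ gives

$$\|\hat y-\bar y\|\le\delta_k|y|.\tag{3}$$

The learner of [2] uses the following system $I_k(B,t)$ in the unknown $x\in\mathbb R^B$:

$$\Big|P_k(c[t])-\sum_{s\in B}x_sP_k(c[s])\Big|\le k^\gamma\quad\text{for every context }c\text{ occurring in }S_k.$$

Here $c$ *occurs* in $S_k$ if $c[u]$ belongs to $S_k$ for some tree $u$. For every other context the left-hand side is zero. So the system says exactly that

$$\|\hat t-\hat x\|\le k^\gamma.$$

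**Lemma 4.** *Let $B$ be a free set and $t$ a tree. There is $\eta>0$ such that, on every infinite sample with $\delta_k=o(k^\gamma)$, the following hold for all large $k$.*

1. *If $\bar t\notin\langle B\rangle$, then $I_k(B,t)$ has no solution.*
2. *If $\bar t=\bar\alpha$ with $\alpha\in\mathbb R^B$, then $\alpha$ is a solution, and every solution $x$ satisfies $|x-\alpha|\le2k^\gamma/\eta$.*

*Proof.* Let $A=B\cup\{t\}$ in the first case and $A=B$ in the second. Since $A$ is free, $y\mapsto\|\bar y\|$ is a norm on the finite-dimensional space $\mathbb R^A$. Hence $\|\bar y\|\ge2\eta|y|$ on this space, for some $\eta>0$. By (3), as soon as $\delta_k\le\eta$,

$$\|\hat y\|\ge\eta|y|\quad\text{for all }y\in\mathbb R^A.\tag{4}$$

In the first case, every $x\in\mathbb R^B$ satisfies $|t-x|\ge1$. So (4) gives $\|\hat t-\hat x\|\ge\eta$, which exceeds $k^\gamma$ for large $k$.

In the second case, (3) gives $\|\hat t-\hat\alpha\|\le\delta_k|t-\alpha|\le k^\gamma$ for large $k$, so $\alpha$ is a solution. For any solution $x$, (4) and the triangle inequality give $\eta|x-\alpha|\le\|\hat x-\hat\alpha\|\le2k^\gamma$. ∎

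The learner is obtained from Algorithm 1 by replacing each exact test with the corresponding system. For $\mathrm{Fr}=N$, it is the algorithm $\mathit{Algo}(S_k,\gamma)$ of [2].

**Algorithm 2** (empirical tests).

```
a₀ ← the least constant occurring in S_k
B ← {a₀};  x(a₀) ← a₀;  FS ← Fr(B) \ {a₀}
while FS ≠ ∅:
    remove the least tree t from FS
    if I_k(B,t) has no solution:
        B ← B ∪ {t};  x(t) ← t;  FS ← FS ∪ (Fr(B) \ F₀)
    else:
        x(t) ← any solution of I_k(B,t)
```

Its output is the representation on $\mathbb R^B$ defined, for $s,s_1,\dots,s_p\in B$, by

$$\mu_k(f)(s_1,\dots,s_p)=x(f(s_1,\dots,s_p)),\qquad\lambda_k(s)=P_k(s).$$

**Theorem 1.** *Let $P$ be a rational stochastic tree language, let $\gamma\in(-1/2,0)$, and let $B_*$ be the output of Algorithm 1. There is a constant $C$ such that, with probability one, for all large $k$ and whichever solutions are chosen:*

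1. *Algorithm 2 on $S_k$ ends with $B=B_*$;*
2. *each parameter of $(\mu_k,\lambda_k)$ is within $Ck^\gamma$ of the corresponding parameter of the canonical representation $(V,\mu,\lambda)$ in the basis $(\bar s)_{s\in B_*}$.*

*This basis is the canonical basis in each of the cases (a), (b), (c) of Lemma 3.*

*Proof.* With probability one, $\delta_k=o(k^\gamma)$ by Lemma 1, and the trees appearing in the infinite sample are exactly those of positive probability. Fix such a sample. Then $a_0=t_1$ for large $k$.

Algorithm 1 tests finitely many pairs $(B,t)$, each with $B$ free, and these pairs do not depend on the sample. Let $C$ be the maximum of $1$ and of their constants $2/\eta$. For large $k$, the conclusions of Lemma 4 hold for all these pairs at once. The two algorithms then start from the same state $(B,FS)$, and each test has the same outcome in both. By induction they pass through the same states, which proves the first assertion.

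Each recorded vector $x(t)$ is either $t$ itself, which is exact, or lies within $Ck^\gamma$ of the coordinates of $\bar t$ over the current set $B$. Since $B\subseteq B_*$, these are also its coordinates over $B_*$, completed by zeros. By (1), for $t\in N(B_*)$ they are the parameters of $\mu$. Finally, $|\lambda_k(s)-\lambda(\bar s)|\le\delta_k\le k^\gamma$ for large $k$. The last assertion is Lemma 3. ∎

Exact identification [2, Theorem 3] follows by the rounding step of that paper. Put $\varepsilon=k^{\gamma/2}$. Replace each output parameter $\theta_k$ by a fraction $r/q$, with $q\ge1$, such that $|\theta_k-r/q|\le\varepsilon\le1/q^2$, if there is one.

**Theorem 2.** *If $P$ takes its values in $\mathbb Q$, then with probability one, for all large $k$, the rounded output is exactly $(V,\mu,\lambda)$, written in the basis $(\bar s)_{s\in B_*}$.*

*Proof.* The coordinates of a row in this basis are the unique solution of a linear system with rational coefficients, and the parameters of $\lambda$ are values of $P$. So each true parameter is a fraction $a/b$ with $b\ge1$. For large $k$ we have $Ck^\gamma\le\varepsilon<1/(4b^2)$, so $a/b$ is an admissible rounding by Theorem 1. A different admissible value $r/q$ would give

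$$\frac{\sqrt\varepsilon}{b}\le\frac1{bq}\le\Big|\frac ab-\frac rq\Big|\le2\varepsilon,$$

contradicting $\varepsilon<1/(4b^2)$. ∎

## 5 Discussion and Conclusion

The learner eventually repeats, test by test, a finite computation that depends only on the target and the order. Inequality (4) is what makes each test stable. In particular, the constant $C$ depends neither on the sample nor on $\gamma$.

The proof also gives a better rate for a specific choice of solutions. Suppose the learner takes a solution minimising $\|\hat t-\hat x\|$, which is again a linear program. The last step of Lemma 4 becomes

$$\eta|x-\alpha|\le2\|\hat t-\hat\alpha\|\le2\delta_k|t-\alpha|.$$

The parameters then converge almost surely at rate $O(\ln k/\sqrt k)$, whichever $\gamma$ is used in the tests.

Finally, the larger frontier does not compromise efficiency. A tree that is not a subtree of a tree of $S_k$ has a zero empirical row, so it is never added to $B$. Hence $B$ has at most as many elements as the sample has nodes, and the trees of $N^+(B)\setminus N(B)$ that are not such subtrees need not be inserted in $FS$. For a fixed alphabet, both versions of the learner therefore solve polynomially many linear programs of polynomial size.
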